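\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\parskip \baselineskip
\newcommand{\ol}{\overline}
\newcommand{\Mod}{\mbox{Mod}}
\newcommand{\ones}{\mbox{ones}}
\newcommand{\zeros}{\mbox{zeros}}
\newcommand{\fix}{\mbox{fix}}
\newcommand{\Hi}{\mbox{High}}
\newcommand{\Lo}{\mbox{Low}}
\newcommand{\thm}[2]{\fbox{\parbox{0.97\textwidth}{\medskip{\bf #1:} #2\medskip}}}
\newcommand{\done}{\hfill $\blacksquare$}

\begin{document}
\begin{center}
{\bf COMPRESSING THE MODELS OF A HORN FORMULA INTO FEW DISJOINT WILDCARD ROWS IS NP-HARD}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
A{\scriptsize BSTRACT}: {\footnotesize Wild's principle of exclusion writes the model set of a Horn formula on $w$ variables as a table of disjoint $\{0,1,2,n\}$-valued rows. We prove that for each fixed $\varepsilon>0$ it is NP-hard to tell formulae for which polynomially many rows suffice from formulae that need more than $2^{w^{1-\varepsilon}}$ rows. Negative clauses suffice, and the lower bound persists when rows may be arbitrary read-once CNFs. Hence, unless P $=$ NP, no algorithm produces a table in time polynomial in the sizes of the formula and of its shortest table. Without any complexity assumption we also show that, on simplicial complexes, adding and subtracting rows can be exponentially more compact than taking disjoint rows.}
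\end{quote}

{\bf 1. Introduction}

We begin with an example, then state the question and our answer, and finally outline the sections. Write $A^\ast$ for the negative clause which forbids all supersets of $A$, and put
$$\Theta\ :=\ \{\ \{1,2\}^\ast,\ \{1,3,4\}^\ast,\ \{1,6,7\}^\ast,\ \{2,4,5\}^\ast,\ \{2,7,8\}^\ast\ \}.$$
In the notation of Wild [W1] the $64+36+36=136$ models of $\Theta$ fit into three disjoint rows. A $2$ is a don't-care, and each {\it bubble} $n_in_i\cdots n_i$ must contain at least one $0$.

\hspace*{2cm}\begin{tabular}{|l|c|c|c|c|c|c|c|c|} \hline
$\rho_1=$ & $0$ & $0$ & $2$ & $2$ & $2$ & $2$ & $2$ & $2$\\ \hline
$\rho_2=$ & $1$ & $0$ & $n_1$ & $n_1$ & $2$ & $n_2$ & $n_2$ & $2$\\ \hline
$\rho_3=$ & $0$ & $1$ & $2$ & $n_1$ & $n_1$ & $2$ & $n_2$ & $n_2$\\ \hline
\end{tabular}

Table 1

The bubbles of a row may not overlap. Thus the two bubble families $\{3,4\},\{6,7\}$ and $\{4,5\},\{7,8\}$ are in {\it conflict}, and Table 1 is short because no row needs both.

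The Horn $n$-algorithm of [W1] produces such a table for every Horn formula $\varphi$, and the models can be counted by cardinality from it. However, the only bound offered for the number of rows is the number of models [W1, Sec.\,7]. The same gap is pointed out again in [W2, Sec.\,4]. Let $R(\varphi)$ be the number of rows of a {\it shortest} table. What one wants from compact generation is an algorithm that is fast whenever $R(\varphi)$ is small.

For arbitrary CNFs this would solve SAT, but for Horn formulae satisfiability and equivalence are easy. Moreover, for rows without bubbles the wish nearly comes true. By Ehrenfeucht and Haussler [EH] a function with a short CNF and a short DNF has a decision tree of quasi-polynomial size, and for a Horn formula their algorithm finds one in quasi-polynomial time. We prove that bubbles change the picture:
\begin{enumerate}
\item[(i)] There is a constant $\gamma$ such that for each fixed $\varepsilon\in(0,1)$ it is NP-hard to distinguish $R(\varphi)\le w^\gamma$ from $R(\varphi)>2^{w^{1-\varepsilon}}$, even if $\varphi$ has negative clauses only (Theorem 3). Note that always $R(\varphi)\le 2^w$.
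\item[(ii)] Unless P $=$ NP, no algorithm outputs a table, shortest or not, in time polynomial in $R(\varphi)$ and the size of $\varphi$ (Corollary 1).
\item[(iii)] Unconditionally, there are simplicial complexes whose non-faces have a polynomial table while the faces need $2^{\Omega(w)}$ rows (Theorem 4).
\end{enumerate}

Section 2 turns conflicts into a tiling problem. Sections 3 and 4 build a finite complex that cannot be tiled, and derive a gadget from it. With that gadget Section 5 shows that tiling complexes is NP-hard. Section 6 translates tilings into tables and back, Section 7 draws the conclusions, and Section 8 compares them with earlier work.

{\bf 2. On rows, conflicts and tilings}

Truth assignments are identified with subsets of the set of variables. A {\it complex} is a family of sets, possibly empty, that is closed under subsets. Thus $\Mod(\Theta)$ is a complex for each set $\Theta$ of negative clauses.

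A {\it read-once row} is the model set of a CNF in which no variable occurs twice. It is a {\it $\{0,1,2,n\}$-valued row} if all its clauses are units or negative. Read-once rows also cover the wildcard $ee\cdots e$ (at least one $1$) of [W1, Sec.\,9.4]. A {\it table} of a family is a partition into $\{0,1,2,n\}$-valued rows.

A {\it conflict graph} is a finite simple graph without isolated vertices. Its vertices $v\in V$ are Boolean variables, called {\it switches}, and its edges are called {\it conflicts}. In Section 6 each switch will become a family of bubbles. A $\{0,1,2\}$-valued row $r\subseteq 2^V$ {\it fixes} the switches in $\fix(r):=\zeros(r)\cup\ones(r)$ and leaves the others {\it free}. It is a {\it tile} if $\fix(r)$ is conflict-free. Its {\it weight} is $|\ones(r)|$.

A {\it tiling} of ${\cal A}\subseteq 2^V$ is a partition of ${\cal A}$ into tiles, and its weight is the largest weight of a tile. A {\it $k$-tiling} of ${\cal A}$ is a set of tiles such that each $X$ with $|X|\le k$ lies in exactly one tile if $X\in{\cal A}$, and in none otherwise. Three facts are used throughout.
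\begin{enumerate}
\item[(1)] If $\fix(r)\cup\fix(r')$ is conflict-free, then $r\setminus r'$ has a tiling of weight at most $|\ones(r)|+|\ones(r')|+1$ which fixes only these switches. (Split by the first violated entry of $r'$.)
\item[(2)] Freezing some switches at constant values turns a tiling into a tiling of the restricted family.
\item[(3)] A tiling of weight $\le k$ has at most $(|V|+1)^k$ tiles. (Each tile $r$ contains the set $\ones(r)$.)
\end{enumerate}

{\bf 3. An obstruction to tiling - first serving}

Call a complex {\it peelable} if it occurs in a chain of complexes from $\emptyset$ to $2^V$ in which consecutive members differ by one tile.
\begin{enumerate}
\item[(4)] If a complex ${\cal A}$ is decided by a decision tree each of whose paths queries a conflict-free set, then ${\cal A}$ is peelable.
\end{enumerate}
Indeed, the leaves are tiles. Order them lexicographically, with $0$ before $1$. If $X\subseteq Y$, then the leaf of $X$ is not later than the leaf of $Y$. So one can add first the leaves inside ${\cal A}$ and then the others, each group in this order.

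\thm{Lemma 1}{On some conflict graph there are nonempty peelable complexes ${\cal L}\subseteq{\cal D}$ such that ${\cal D}\setminus{\cal L}$ has no tiling.}

{\it Proof.} The four singletons of $\{z_1,\dots,z_4\}$ are the {\it lower sites}, and the six pairs are the {\it upper sites}. Join an upper site $x$ and a lower site $y$ by an {\it edge} $t=xy$ if $y\subset x$, and let $z_t$ be the element of $x\setminus y$. This bipartite graph has $10$ sites, $12$ edges and no $4$-cycle. Each edge $t=xy$ has two {\it flags}, namely $tx$ at $x$ and $ty$ at $y$. Besides the $z_i$ take a variable $u_t$ for each edge and variables $p_a,q_a$ for each flag $a$. For each edge $t=xy$ there are three conflicts:
$$\{u_t,z_t\},\qquad \{p_{tx},q_{ty}\},\qquad \{p_{ty},q_{tx}\}.$$
Formally the switches are $z_i,u_t,p_a$ and the {\it negations} of the $q_a$. This does not affect tiles. It merely means that an ``increasing'' function increases in $z,u,p$ and decreases in $q$.

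For a site $s$ let $I_s$ be the set of flags at $s$. Let $J_s$ be the set of flags at neighbours of $s$ whose edge does not contain $s$. For $t=xy$ put
$$P_t:=(I_x\cup J_x)\setminus\{tx\},\qquad Q_t:=(I_y\cup J_y)\setminus\{ty\}.$$
Neither set contains a flag of $t$, and both contain all other flags at $x$ and $y$. Since there is no $4$-cycle,
\begin{enumerate}
\item[(5)] no edge has one flag in $P_t$ and its other flag in $Q_t$.
\end{enumerate}
Write $p(A):=\bigvee_{a\in A}p_a$, and likewise $q(A)$. Define
$$\begin{array}{l}
E_t^+:=p_{tx}\wedge p_{ty}\wedge\neg q(Q_t)\wedge(u_t\vee p(P_t)),\\[3pt]
E_t^-:=q_{tx}\wedge q_{ty}\wedge\neg p(P_t)\wedge(\neg u_t\vee q(Q_t)),\\[3pt]
K_s^+:=\bigvee_{a\in I_s}\big(p_a\wedge p(I_s\setminus\{a\})\wedge\neg q(I_s\setminus\{a\})\big),
\end{array}$$
and get $K_s^-$ from $K_s^+$ by interchanging $p$ and $q$. Table 2 defines two functions according to the set of true $z_i$. Its disjunctions range over the edges at the site.

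\begin{tabular}{|l|c|c|} \hline
true $z_i$ & $\Hi$ & $\Lo$\\ \hline
none & $0$ & $1$\\ \hline
lower site $y$ & $(\neg q(J_y)\wedge K_y^+)\vee\bigvee E_t^+$ & $q(J_y)\vee K_y^-\vee\bigvee E_t^-$\\ \hline
upper site $x$ & $p(J_x)\vee K_x^+\vee\bigvee E_t^+$ & $(\neg p(J_x)\wedge K_x^-)\vee\bigvee E_t^-$\\ \hline
three or four & $1$ & $0$\\ \hline
\end{tabular}

Table 2

Let ${\cal L}$ be the set where $\Lo$ holds, and ${\cal D}$ the set where $\Hi$ fails. Interchanging upper with lower, $p$ with $q$, and $u_t$ with $\neg u_t$ interchanges the two definitions. Steps 1 to 3 only use that the graph is bipartite without $4$-cycles, so we argue on one side.

{\bf Step 1:} {\it $\Hi$ is increasing, also when some $u_t$ are replaced by constants.} Only the move from $y$ to $x$ along an edge $t$ needs checking. The term $E_t^+$ occurs at both sites. Every other term of $\Hi$ at $y$ implies $p(I_y\setminus\{ty\})$, hence $p(J_x)$. So ${\cal D}$ is a complex, and dually so is ${\cal L}$.

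{\bf Step 2:} ${\cal L}\subseteq{\cal D}$. Suppose $\Hi$ and $\Lo$ both hold at an upper site $x$. Since $J_x\subseteq P_t$ for each edge $t$ at $x$, $\Lo$ implies $\neg p(J_x)$. Hence $\Hi$ yields $a\in I_x$ with $p_a\wedge\neg q(I_x\setminus\{a\})$, and $\Lo$ yields $b\in I_x$ with $q_b\wedge\neg p(I_x\setminus\{b\})$. This forces $a=b$, say $a=tx$, and the only terms that can hold are $E_t^+$ and $E_t^-$. Together they imply $u_t\wedge\neg u_t$.

{\bf Step 3:} {\it ${\cal D}$ is peelable.} Let ${\cal D}_1\subseteq{\cal D}\subseteq{\cal D}_0$ arise by replacing all $u_t$ by $1$, respectively by $0$. Both ${\cal D}_1$ and ${\cal D}_0$ are decided as follows. Query the $z_i$, and suppose they give a site $s$. Query $p$ on $J_s$ if $s$ is upper, and $q$ on $J_s$ if $s$ is lower. Any answer $1$ settles $\Hi$. Otherwise query $p$ on $I_s$.
\begin{itemize}
\item If no answer is $1$, then $\Hi$ fails.
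\item If at least two are $1$, then $\Hi$ equals $K_s^+$. Query $q$ on $I_s$.
\item If only $p_{ts}$ is $1$, then $\Hi$ equals $E_t^+$. Query its remaining variables.
\end{itemize}
In the last case only the $z_i$ and the $p$- and $q$-variables of $E_t^+$ have been queried, and these are conflict-free by (5). In all other cases the queried flags lie in $I_s\cup J_s$, which never contains both flags of an edge. So ${\cal D}_1$ and ${\cal D}_0$ are peelable by (4).

For $t=xy$ let $H_t$ be the set where the site is $x$ or $y$, where $p_{tx}=p_{ty}=1$, and where $p(P_t)=q(Q_t)=0$. These sets are disjoint. By the case analysis above, $\Hi$ equals $u_t$ on $H_t$ and does not depend on $u_t$ elsewhere. Both halves $H_t\wedge\neg u_t$ and $H_t\wedge u_t$ are tiles, by (5) and because $z_t$ is free. Starting from ${\cal D}_1$, change the constants $1$ back to $u_t$ one at a time, and then change the $u_t$ to $0$ one at a time. Each move adds one of these halves, and by Step 1 each stage is a complex. This joins ${\cal D}_1$ to ${\cal D}_0$ through ${\cal D}$. So ${\cal D}$ is peelable, and dually so is ${\cal L}$.

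{\bf Step 4:} {\it ${\cal D}\setminus{\cal L}$ has no tiling.} Suppose it has one. Write $[s;\dots]$ for the assignment at site $s$ in which exactly the listed variables among $p,q,u$ are $1$. Then $[s]\in{\cal D}\setminus{\cal L}$, and we call its tile $r_s$. An upper site $x$ {\it claims} an edge $t$ at $x$ if $p_{tx}$ is free in $r_x$. A lower site $y$ claims an edge $t$ at $y$ if $q_{ty}$ is free in $r_y$. Because of $K_x^+$ and $K_y^-$, each site claims at most one edge. As $12>10$, some edge $t=xy$ is unclaimed. Thus $r_x$ fixes $p_{tx}$ and $r_y$ fixes $q_{ty}$. These two variables are in conflict, whence
$$[x;q_{ty}]\in r_x\qquad\mbox{and}\qquad[y;p_{tx}]\in r_y.$$
The assignment $[x;p_{tx},q_{ty}]$ is in ${\cal D}\setminus{\cal L}$. Its tile $r$ leaves $p_{ty}$ or $q_{tx}$ free. If $u_t$ were free as well, $r$ would contain a model of $E_t^+$ or of $E_t^-$. So $r$ fixes $u_t$ and leaves $z_t$ free. Furthermore $r$ leaves $p_{tx}$ or $q_{ty}$ free. In the first case $[x;q_{ty}]\in r$, so $r=r_x$, although $r_x$ fixes $p_{tx}$. In the second case $[y;p_{tx}]\in r$, so $r=r_y$, although $r_y$ fixes $q_{ty}$. \done

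{\bf 4. An obstruction to tiling - second serving}

Negative clauses describe complexes, not differences of complexes. To bridge the gap we adapt an idea of Duval, Goeckner, Klivans and Martin [DGKM], who glue many copies of a relative counterexample and apply the pigeonhole principle.

\thm{Lemma 2}{There is a conflict graph, on a set $U$ of switches, which carries\\[4pt]
(a) a complex ${\cal F}$ that has no tiling although $2^U\setminus{\cal F}$ has one;\\[4pt]
(b) a complex ${\cal B}$ and a conflict-free set $Z$ with $2^{U\setminus Z}\subseteq{\cal B}$, such that ${\cal B}$ has a tiling, and in every tiling of ${\cal B}$ the tile containing $\emptyset$ fixes a switch outside $Z$.}

{\it Proof.} Take $\mu:=|{\cal L}|+1$ disjoint copies of the graph in Lemma 1, and new switches $\kappa_1,\dots,\kappa_\mu$ that are pairwise in conflict. Let $X_i$ be the part of $X$ in copy $i$. The complex ${\cal F}$ consists of all $X$ for which either $X_j\in{\cal L}$ for all $j$, or for some $i$
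$$\kappa_i\notin X,\qquad X_i\in{\cal D}\setminus{\cal L},\qquad X_j\in{\cal L}\quad(j\ne i).$$
Suppose ${\cal F}$ has a tiling. Consider the $|{\cal L}|^\mu$ sets $X$ that contain no $\kappa_j$ and have all $X_j\in{\cal L}$. Give $X$ colour $i$ if its tile fixes $\kappa_i$. No set gets two colours, so some colour $i$ occurs fewer than $|{\cal L}|^{\mu-1}$ times. Hence we can freeze all $X_j$ $(j\ne i)$ in ${\cal L}$, and all $\kappa_j$ at $0$, in such a way that every tile meeting ${\cal L}$ in copy $i$ has $\kappa_i$ free. Such a tile stays inside ${\cal L}$ in copy $i$, because setting $\kappa_i=1$ does not leave it. By (2) the remaining tiles partition ${\cal D}\setminus{\cal L}$, which contradicts Lemma 1.

Define ${\cal F}'\supseteq{\cal F}$ like ${\cal F}$, but with the powerset in place of ${\cal D}$. Both ${\cal F}'$ and its complement are disjoint unions of products whose factors are ${\cal L}$ or its complement, with at most one $\kappa_i$ fixed. So both have tilings. Now fix chains witnessing that ${\cal D}$ and ${\cal L}$ are peelable. Then ${\cal F}'\setminus{\cal F}$ is tiled by the following products: $\kappa_i=0$, in copy $i$ a tile added after ${\cal D}$ in its chain, and in each other copy a tile of the chain leading up to ${\cal L}$. This proves (a).

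Add these products to ${\cal F}$ one by one, for each $i$ in lexicographic order of the factors. A subset of a member of a product lies in ${\cal F}$, or in a product with the same $i$ none of whose factors is later. So every stage is a complex. The first stage has no tiling and the last has one. Hence there are a complex ${\cal B}$ and a tile $r'\subseteq{\cal B}$ such that ${\cal B}$ has a tiling and ${\cal B}\setminus r'$ has none. Put $Z:=\zeros(r')$. Since $U\setminus Z\in r'$, we have $2^{U\setminus Z}\subseteq{\cal B}$. Suppose that in some tiling of ${\cal B}$ the tile $r\ni\emptyset$ had $\fix(r)\subseteq Z$. Then $r'\subseteq r$, and $r\setminus r'$ has a tiling by (1). So ${\cal B}\setminus r'$ would have one too. \done

From now on $U,Z,{\cal B},{\cal F}$ are fixed finite objects.

{\bf 5. Tilings aimed at satisfiability}

We first encode a 3-CNF by a cube with holes. Afterwards the gadget ${\cal B}$ simulates the holes inside a complex.

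{\bf 5.1 A cube with holes}

\thm{Lemma 3}{From a 3-CNF $\psi$ one can compute in polynomial time a conflict graph on a set $V$, and disjoint tiles $T_1,\dots,T_s$ of weight $\le9$, such that ${\cal G}:=2^V\setminus(T_1\cup\dots\cup T_s)$ has a tiling of weight $\le9$ if $\psi$ is satisfiable, and no $9$-tiling otherwise.}

{\it Proof.} Indices $i\in\{1,2,3\}$ are read cyclically. We may assume that the variables of $\psi$ form three classes $A_1,A_2,A_3$ and that each clause has one literal from each class. To achieve this, make three copies $x^1,x^2,x^3$ of every variable and use copy $i$ in position $i$. Then add each implication $x^i\to x^{i+1}$ twice, padded once with $x^{i+2}$ and once with its negation.

Let $S$ consist of the variables and the clauses of $\psi$. The switches are the members of $S$, called {\it selectors}, together with $b_i,u_i,t_i,c_i^+,c_i^-,f_i^+,f_i^-$ for $i=1,2,3$. The conflicts are
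$$\{b_i,u_i\},\qquad\{c_i^+,c_i^-\},\qquad\{f_i^+,f_i^-\},\qquad\{t_i,v\}\ \ (v\in S\setminus A_i).$$
In this proof tiles are written as products of literals, and juxtaposition means intersection.

The four tiles $O_0:=u_1u_2u_3$ and $O_i:=b_i\ol{u}_{i+1}\ol{b}_{i+2}$ are disjoint. They follow the pattern of the unextendible product basis ``Shifts'' in [BD]. Let $\Omega$ be the complement of their union. Then $\Omega\cup O_1$ is tiled by
\begin{enumerate}
\item[(6)] $b_1b_2\ol{u}_3,\qquad\ol{u}_1b_2u_3,\qquad\ol{u}_1\ol{b}_2\ol{b}_3,\qquad u_1\ol{b}_2\ol{u}_3,\qquad u_1\ol{u}_2u_3$,
\end{enumerate}
because together with $O_0,O_2,O_3$ these are eight disjoint tiles of density $1/8$. Cyclic shifts tile $\Omega\cup O_2$ and $\Omega\cup O_3$.

Let $G_i$ be the complement of $\ol{t}_ic_i^+f_i^-\cup t_ic_i^-f_i^+$, and put $\tau_i^\sigma:=\ol{c}_i^{\,\sigma}\ol{f}_i^{\,\sigma}$ for $\sigma=\pm$. Dropping the index, $G$ is tiled by
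\begin{enumerate}
\item[(7)] $\tau^+,\qquad\ol{t}\,c^+\ol{f}^{\,-},\qquad\ol{t}\,\ol{c}^{\,+}f^+,\qquad t\,f^+\ol{c}^{\,-},\qquad t\,\ol{f}^{\,+}c^+$.
\end{enumerate}
Interchanging the signs and negating $t$ gives a tiling of $G$ that contains $\tau^-$.

Let $K$ be a clause with variables $x_i\in A_i$ and signs $\sigma_i$. Put $X_K:=\{K,x_1,x_2,x_3\}$. Let $C_K$ be the tile of all $X\in\tau_1^{\sigma_1}\tau_2^{\sigma_2}\tau_3^{\sigma_3}$ with $X\cap S=X_K$. We define ${\cal G}$ as the disjoint union
$${\cal G}\ :=\ O_1G_1\ \cup\ O_2G_2\ \cup\ O_3G_3\ \cup\ \bigcup_K C_K\Omega.$$
\begin{enumerate}
\item[(8)] For any set ${\cal K}$ of clauses the complement of $\bigcup_{K\in{\cal K}}C_K$ has a tiling of weight $\le5$, in which each tile fixes only selectors or only switches in a single $\fix(C_K)$ with $K\in{\cal K}$.
\end{enumerate}
To see this, classify $X$ by its first five selectors if it has that many, and by $X\cap S$ otherwise. When $X\cap S=X_K$ with $K\in{\cal K}$, split by the first violated zero of $C_K$.

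The complement of ${\cal G}$ consists of the six tiles that make up the sets $O_i\setminus G_i$, the tiles $O_0C_K$, and the part outside $O_1,O_2,O_3$ and all $C_K$. The last part is tiled by intersecting the tiles of (8) with $b_1b_2b_3$, $\ol{b}_1\ol{b}_2\ol{b}_3$ and the three tiles $b_iu_{i+1}\ol{b}_{i+2}$. Together these are the $T_1,\dots,T_s$.

Suppose $\psi$ has a model. Split $O_iG_i$ according to the first selector $x\in A_i$ that is present. Tile each part as in (7), using $\tau_i^+$ if $x$ is true, and $\tau_i^-$ if $x$ is false or no such selector is present. This is allowed since $t_i$ has no conflict with $A_i$. For each clause $K$ choose a true literal, say in position $i$. Then $C_KO_i$ lies in the $\tau_i^{\sigma_i}$-tile of the part belonging to $x_i$. Remove all chosen sets $C_KO_i$ from their tiles by (8). No conflict arises, because all clauses removed from one tile have its sign in position $i$. Finally tile each $C_K(\Omega\cup O_i)$ by (6). All weights are at most $9$.

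Conversely, take a $9$-tiling of ${\cal G}$. All sets below have at most nine elements. Let $r_K$ be the tile containing $X_K\in C_K\Omega$. It fixes each $c_i^{\sigma_i}$, because $X_K\cup\{c_i^{\sigma_i}\}\notin{\cal G}$. It fixes some $u_i$, because $X_K\cup\{u_1,u_2,u_3\}\notin{\cal G}$. For such an $i$ the switch $b_i$ is free, and we let $K$ choose its $i$-th literal. It suffices to show that the choices are consistent.

Suppose $K$ chooses $x\in A_i$ and $K'$ chooses $\ol{x}$. Dropping the index $i$, we get
$$X_K\cup\{b,c^-\}\in r_K\qquad\mbox{and}\qquad X_{K'}\cup\{b,c^+\}\in r_{K'}.$$
Let $r$ be the tile containing $X_K\cup\{b,c^+,c^-\}\in O_iG_i$. It leaves $f^+$ or $f^-$ free, so it must fix $t$ to avoid $O_i\setminus G_i$. Hence it leaves $S\setminus A_i$ free and also contains $X_{K'}\cup\{b,c^+,c^-\}$. If $c^+$ is free in $r$, then $r=r_K$, although $r_K$ fixes $c^+$. Otherwise $c^-$ is free and $r=r_{K'}$, although $r_{K'}$ fixes $c^-$. \done

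{\bf 5.2 Simulating the holes}

\thm{Theorem 1}{There is a constant $k$ such that from a 3-CNF $\psi$ one can compute in polynomial time a conflict graph and negative clauses of size $\le k$ on its switches. Their complex ${\cal J}$ of models has a tiling of weight $\le k$ if $\psi$ is satisfiable, and no $k$-tiling otherwise.}

{\it Proof.} Put $k:=|U|+11$. Start from Lemma 3, and for each $T_i$ add a copy $(U_i,Z_i,{\cal B}_i)$ of $(U,Z,{\cal B})$ with its conflicts. In addition let each switch of $U_i\setminus Z_i$ be in conflict with
\begin{itemize}
\item all switches of $U_j\setminus Z_j$ for $j\ne i$, and
\item all switches of $V$ that are in conflict with a member of $\fix(T_i)$.
\end{itemize}
The negative clauses are
$$\begin{array}{ll}
\{v,v'\}^\ast & \mbox{for } v\in Z_i \mbox{ and } v'\in\zeros(T_i)\cup\bigcup_{j\ne i}Z_j,\\[3pt]
(B\cup\ones(T_i))^\ast & \mbox{for } B\subseteq U_i \mbox{ with } B\notin{\cal B}_i.
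\end{array}$$
Call copy $i$ {\it idle} in $X$ if $X\cap Z_i=\emptyset$. Every $B\notin{\cal B}_i$ meets $Z_i$, so each $X$ with all copies idle is in ${\cal J}$. Let $\widehat{T}_i\subseteq2^V$ be the tile that fixes just the zeros of $T_i$. Writing $Y=X\cap V$, we see that ${\cal J}$ is the disjoint union of these families:
\begin{enumerate}
\item[(9)] $Y\in{\cal G}$, and all copies are idle;
\item[(10)] for each $i$: $Y\in T_i$, $X\cap U_i\in{\cal B}_i$, and all other copies are idle;
\item[(11)] for each $i$: $Y\in\widehat{T}_i\setminus T_i$, copy $i$ is not idle, and all other copies are idle.
\end{enumerate}
Family (10) is tiled by means of a tiling of ${\cal B}$, and (11) by means of (1). The new conflicts do no harm since $\fix(T_i)$ is conflict-free. If $\psi$ is satisfiable, Lemma 3 tiles (9) as well. All weights are at most $k$.

Conversely, take a $k$-tiling of ${\cal J}$. Suppose a tile $r$ contains some $Y\in T_i$ with $|Y|\le9$. Freeze $V$ at $Y$ and all copies other than $i$ at $\emptyset$. Since $9+|U|\le k$, a tiling of ${\cal B}_i$ results. By Lemma 2(b), $r$ fixes a switch of $U_i\setminus Z_i$. In view of the new conflicts, $i$ is determined by $r$, and $(\fix(r)\cap V)\cup\fix(T_i)$ is conflict-free. Now the nonempty traces $r\cap2^V$ form a $9$-tiling of $2^V$. For each $r$ as above, use (1) to replace its trace by a tiling of $(r\cap2^V)\setminus T_i$. This gives a $9$-tiling of ${\cal G}$, so $\psi$ is satisfiable. \done

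{\bf 6. From tilings to tables and back}

\thm{Theorem 2}{For each $k\ge1$ there is a constant $\alpha\ge2$ with the following property. Given are a conflict graph with $m$ switches, a complex ${\cal J}$ on it presented by negative clauses of size $\le k$, and a square $M\ge m^\alpha$. In time polynomial in $M$ one can compute a set $\Theta$ of negative clauses of size $\le m^\alpha$ on $w$ variables, $M\le w\le m^\alpha M$, such that:\\[4pt]
(a) If ${\cal J}$ has a tiling of weight $\le k$, then $R(\Theta)\le w^{2k}$.\\[4pt]
(b) If ${\cal J}$ has no $k$-tiling, then every partition of $\Mod(\Theta)$ into read-once rows has more than $\exp(M/m^\alpha)/(4w)$ rows.}

{\bf 6.1 The construction, and proof of (a)}

Put $\delta:=1/(60(m+1)^{k+1})$. On any square number $M$ of vertices there is an explicit $8$-regular multigraph whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [HLW, Thm.\,8.2]. Take its $t$-th power, with $t$ least such that $(5\sqrt2/8)^t<\delta$. It has degree $D=\delta^{-O(1)}$. Write $j\sim j'$ for adjacency in this power. The expander mixing lemma [HLW, Lemma 2.5] gives:
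\begin{enumerate}
\item[(12)] Any two subsets of $\{1,\dots,M\}$ of size $\ge\delta M$ contain elements $j$ and $j'$, respectively, with $j\sim j'$.
\end{enumerate}
Put
$$\Lambda:=m^2D,\qquad\ell:=\Lambda^2/\delta,\qquad\eta:=1/(100\ell).$$
Since $m\ge2$, we can choose $\alpha=\alpha(k)$ such that $m^\alpha$ exceeds $k\Lambda$, $k/\delta$ and $1/(\eta^2\delta)$. In particular $k\le\delta M$.

There are two kinds of variables. Each switch $v$ gets $M$ {\it pins} $\pi_{v,1},\dots,\pi_{v,M}$. For each conflict $\{v,v'\}$ and all $j\sim j'$ there is one {\it link} joining $\pi_{v,j}$ and $\pi_{v',j'}$. Every pin has at least one and at most $(m-1)D$ links, and $M\le w\le\Lambda M$. The {\it star} $S_{v,j}$ consists of $\pi_{v,j}$ and its links. Distinct stars are disjoint unless their switches are in conflict. For a set $Y$ of variables put
$$\mbox{on}(Y):=\{v:\ S_{v,j}\subseteq Y\mbox{ for some }j\}.$$
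For each given clause $A^\ast$ and each choice of indices $(j_v)_{v\in A}$, let $\Theta$ contain $(\bigcup_{v\in A}S_{v,j_v})^\ast$. Then $\Mod(\Theta)=\{Y:\mbox{on}(Y)\in{\cal J}\}$.
\begin{enumerate}
\item[(13)] For a tile $r$ of weight $\le k$, the family $\{Y:\mbox{on}(Y)\in r\}$ has a table with at most $M^k$ rows.
\end{enumerate}
Indeed, for each $v\in\ones(r)$ specify the first $j_v$ with $S_{v,j_v}\subseteq Y$. These stars supply the $1$'s of a row. Its bubbles are the stars $S_{v,j}$ with $j<j_v$, and all stars of the switches in $\zeros(r)$. All these stars are disjoint since $\fix(r)$ is conflict-free. With (3) we get $R(\Theta)\le(m+1)^kM^k\le w^{2k}$.

{\bf 6.2 Proof of (b)}

Suppose $\Mod(\Theta)$ is partitioned into $R\le\exp(\eta^2\delta M)/(4w)$ read-once rows. We shall construct a $k$-tiling of ${\cal J}$.

Let $Y_0$ be the set of all links. A clause of a row {\it guards} the pin $\pi$ if $\ol{\pi}$ is its only literal that is true at $Y_0$. A switch is {\it heavy} for a row if at least $4\delta M$ of its pins are guarded by clauses of that row, and {\it light} otherwise. We write $Y+\pi$ for $Y\cup\{\pi\}$.
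\begin{enumerate}
\item[(14)] If $v$ is light for $r$, $Y\in r$ and $|Y\triangle Y_0|\le2\delta M$, then $Y+\pi_{v,j}\in r$ for all but at most $6\delta M$ indices $j$.
\end{enumerate}
For an exceptional $j$ some clause has $\ol{\pi}_{v,j}$ as its only true literal at $Y$. Different $j$ give different clauses. Each such clause guards its pin or contains a variable of $Y\triangle Y_0$. As $r$ is read-once, (14) follows.

An {\it incidence} is a pair consisting of a pin and one of its links. There are at most $\Lambda M$ incidences. Activate each one independently with probability $\eta$. Obtain $Y$ from $Y_0$ by adding the pin and deleting the link of every active incidence. Then $Y$ contains no star. Independently choose for each switch $v$ a uniformly random {\it marked} pin $\pi_{v,j_v}$. Call a set $X$ of switches {\it small} if $|X|\le k$, and put
$$Y_X:=Y\cup\{\pi_{v,j_v}:v\in X\}.$$
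There are at most $(m+1)^k\le w$ small sets. We show that with positive probability four conditions hold together.
\begin{enumerate}
\item[(A)] $|Y\triangle Y_0|\le\delta M$, and $\mbox{on}(Y_X)=X$ for all small $X$.
\item[(B)] Every clause of a row that contains at least $\delta M$ pins positively has one of these pins in $Y$.
\item[(C)] If $X$ is small and $Y_X$ lies in row $r$, then the heavy switches of $r$ are conflict-free.
\item[(D)] If $X$ is small, $Y_X$ lies in row $r$, and $v$ is light for $r$, then $Y_{X\triangle\{v\}}\in r$.
\end{enumerate}

{\bf Condition (A).} The expectation of $|Y\triangle Y_0|$ is at most $2\eta\Lambda M$. By Markov's inequality the first part fails with probability at most $2\eta\Lambda/\delta\le1/50$. The second part holds if none of the at most $\Lambda$ links at marked pins is deleted. That fails with probability at most $2\eta\Lambda\le1/50$.

{\bf Condition (B).} Pins enter $Y$ independently, each with probability at least $\eta$. So (B) fails with probability at most $Rw\exp(-\eta\delta M)\le1/4$.

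{\bf Condition (C).} Fix the marked pins, a small set $X$, and a row $r$ with two conflicting heavy switches $v,v'$. Disregard the clauses of $r$ with more than $\Lambda/\delta$ variables, and those containing the marked pin of a member of $X$. At most $2\delta M$ clauses are affected. So each of $v,v'$ keeps at least $2\delta M$ guarded pins. By (12) one greedily finds a matching of at least $\delta M$ links between them.

For each link of the matching, one of the two guarding clauses does not contain that link, since $r$ is read-once. Select this clause, and let $\pi$ be the pin it guards. Consider the event that the incidence of $\pi$ with the link is active, while all other incidences involving a variable of the clause are inactive. Then $Y_X$ differs from $Y_0$ on this clause exactly in $\pi$. So the clause is false and $Y_X\notin r$.

Each such event depends on at most $\ell$ incidences and has probability at least $\eta(1-\eta)^\ell\ge\eta/2$. An incidence involves at most two clauses, so each event shares incidences with at most $\ell$ others. Hence at least $\delta M/(\ell+1)\ge2\eta\delta M$ of the events are mutually independent, and
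$$\Pr[Y_X\in r]\ \le\ \exp(-\eta^2\delta M).$$
Summing over $r$ and $X$, condition (C) fails with probability at most $1/4$.

{\bf Condition (D).} Fix $Y$ satisfying (B) and $|Y\triangle Y_0|\le\delta M$. Fix a small set $X$, a switch $v$, and all marked pins except that of $v$. If $v\notin X$, then $Y_X$ does not depend on $j_v$. By (14) at most $6\delta M$ values of $j_v$ violate (D).

Now let $v\in X$. Put $Y':=Y_{X\setminus\{v\}}$ and $\pi_j:=\pi_{v,j}$. Let $J$ be the set of values of $j_v$ that violate (D). Thus for $j\in J$ the set $Y'+\pi_j$ lies in a row $r_j$ for which $v$ is light, but $Y'\notin r_j$. Take a clause of $r_j$ that is false at $Y'$. It contains positively every $\pi_i$ with $i\in J$ and $r_i=r_j$. By (B) there are fewer than $\delta M$ such $i$. If on the other hand $r_i\ne r_j$, then $Y'+\pi_i+\pi_j$ lies outside one of these two {\it disjoint} rows. By (14), for given $j$ it lies outside $r_j$ for at most $6\delta M$ indices $i$. Counting pairs gives
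$$\binom{|J|}{2}\le7\delta M|J|,\qquad\mbox{whence}\qquad|J|\le14\delta M+1\le15\delta M.$$
Summing over $X$ and $v$, condition (D) fails for our $Y$ with probability at most $15\delta m(m+1)^k\le1/4$.

Since $\frac1{25}+\frac34<1$, some outcome satisfies (A) to (D). By (A), a small set $X$ is in ${\cal J}$ if and only if $Y_X$ lies in a row. If that row is $r$, let $T(X)$ fix exactly the heavy switches of $r$, at their values in $X$. By (C) this is a tile, and it contains $X$.

Let $X'\in T(X)$ be small. One gets from $X$ to $X'$ by first deleting and then adding light switches, passing through small sets only. By (D) we have $Y_{X'}\in r$. Therefore $X'\in{\cal J}$ and $T(X')=T(X)$. So the distinct tiles $T(X)$ form a $k$-tiling of ${\cal J}$. \done

{\bf 7. The limits of compact generation}

\thm{Theorem 3}{There is a constant $\gamma$ such that for each fixed $\varepsilon\in(0,1)$ a polynomial time algorithm turns every 3-CNF $\psi$ into a set $\Theta$ of negative clauses on $w$ variables with these properties:\\[4pt]
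(a) If $\psi$ is satisfiable, then $\Mod(\Theta)$ is a disjoint union of at most $w^\gamma$ many $\{0,1,2,n\}$-valued rows.\\[4pt]
(b) If $\psi$ is unsatisfiable, then every partition of $\Mod(\Theta)$ into read-once rows has more than $2^{w^{1-\varepsilon}}$ rows.}

{\it Proof.} Feed the output of Theorem 1 into Theorem 2 and put $\gamma:=2k$. Let $M$ be the least square that exceeds both $m^{3\alpha/\varepsilon}$ and a large constant depending on $\varepsilon$. Then $M/m^\alpha\ge M^{1-\varepsilon/3}$, whereas $w\le M^2$ and $w^{1-\varepsilon}\le M^{1-2\varepsilon/3}$. Hence the bound in Theorem 2(b) exceeds $2^{w^{1-\varepsilon}}$. \done

\thm{Corollary 1}{Suppose P $\ne$ NP. Even for Horn formulae $\varphi$ with negative clauses only, no algorithm partitions $\Mod(\varphi)$ into read-once rows in time polynomial in $R(\varphi)$ and the size of $\varphi$. For fixed $\varepsilon\in(0,1)$, no polynomial time algorithm approximates $R(\varphi)$ within a factor $2^{w^{1-\varepsilon}}$. Both claims extend to quasi-polynomial time, unless all of NP can be solved in quasi-polynomial time.}

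{\it Proof.} Run a supposed algorithm on $\Theta$ for as many steps as it may take when $R(\Theta)\le w^\gamma$. In case (a) it halts. In case (b), for large $w$, it lacks the time to write any correct output. This decides $\psi$. For the approximation claim use Theorem 3 with $\varepsilon/2$. \done

The same holds for closure systems given by unit implications. Replace each $A^\ast$ by $A\to\{w+1\}$, where $w+1$ is a new variable. This adds one row to a table, and setting the new variable to $0$ recovers $\Mod(\Theta)$.

The principle of exclusion was named in contrast to inclusion-exclusion. The last theorem separates the two without any complexity assumption.

\thm{Theorem 4}{For infinitely many $w$ there is a set $\Theta$ of negative clauses of size $O(1)$ on $w$ variables such that:\\[4pt]
(a) The non-models have a table with $w^{O(1)}$ rows. Thus $\Mod(\Theta)$ is $(2,2,\dots,2)$ minus polynomially many disjoint rows.\\[4pt]
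(b) $\Mod(\Theta)$ is a union of $O(1)$ overlapping $\{0,1,2,n\}$-valued rows.\\[4pt]
(c) Every partition of $\Mod(\Theta)$ into read-once rows has $2^{\Omega(w)}$ rows.}

{\it Proof.} Apply Theorem 2 to the complex ${\cal F}$ of Lemma 2(a), with $k=m=|U|$ and $M\to\infty$. Here a $k$-tiling is a tiling, so (c) follows. Applying (13) to a tiling of $2^U\setminus{\cal F}$ gives (a).

For (b), let $v,v'\notin X$ be in conflict. The indicator function $\chi$ of any tile satisfies
$$\chi(X)-\chi(X+v)-\chi(X+v')+\chi(X+v+v')=0.$$
So does the indicator of ${\cal F}$, being $1$ minus a sum of such functions. For a maximal $X\in{\cal F}$ the left side would be $1$. Hence $U\setminus X$ is conflict-free for each maximal $X$, and $2^X$ is a tile of weight $0$. These tiles cover ${\cal F}$, and by (13) each yields one row. \done

{\bf 8. Positioning the results}

{\bf 8.1 Generating versus counting}

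Theorem 3 is not a disguised statement about counting. In the proof of Theorem 1, family (9) is the tile ``all copies idle'' minus its intersections with the disjoint $T_i$. Families (10) and (11) have explicit tilings whatever $\psi$ is. By (13) one can therefore compute in polynomial time a {\it signed} sum of rows equal to $\Mod(\Theta)$. So on our hard instances the models of each cardinality are easy to count. What is hard is to dispense with the signs.

{\bf 8.2 Related work}

Theorem 3 has the same shape as the theorem of Atserias and M\"uller [AM] that automating resolution is NP-hard, but the proofs are unrelated. Hardness results for Horn minimization, such as [BG], concern the size of the formula rather than of its table. Woodroofe [Wo] proves that it is NP-complete to decide whether a simplicial complex is partitionable. That problem concerns intervals, that is rows without bubbles, for which [EH] gives a quasi-polynomial approximation when the negative clauses are given. Rows with bubbles also occur in network reliability, as disjoint products with inverted subproducts [H]. When the conflict graph is a perfect matching, tilings are close relatives of the representation maps in [CCMW]. No result about these is used here.

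Expanders are an established source of lower bounds in knowledge compilation [BCMS]. Arenas, Broadrick, Liew and Van den Broeck [ABLV] use edge-coloured expanders to show that negating a d-DNNF can cost exponential size. Their bound holds for a much richer format than ours, and it even holds for overlapping covers. Theorem 4 is of a different kind: the function is monotone and has a cover of constant size, so disjointness alone causes the blow-up.

{\bf 8.3 Two final remarks}

First, the exponent $\gamma$ depends on $|U|$ and is enormous. Our results rule out a general guarantee, and say nothing against the performance of the Horn $n$-algorithm in practice.

Second, two questions remain open. The clauses in Theorem 3 have unbounded size, and we do not know whether bounded size suffices. Nor do we know whether part (b) extends from read-once rows to d-DNNF circuits. Property (14) fails for parity functions, so a different argument would be needed.

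{\bf References}
\begin{enumerate}
\item[{[ABLV]}] M. Arenas, O. Broadrick, V. Liew, G. Van den Broeck, d-DNNF is not polynomially closed under negation, arXiv:2612.32138.
\item[{[AM]}] A. Atserias, M. M\"uller, Automating resolution is NP-hard, J. ACM 67 (2020), Article 31.
\item[{[BCMS]}] S. Bova, F. Capelli, S. Mengel, F. Slivovsky, A strongly exponential separation of DNNFs from CNF formulas, arXiv:1411.1995.
\item[{[BD]}] C.H. Bennett, D.P. DiVincenzo, T. Mor, P.W. Shor, J.A. Smolin, B.M. Terhal, Unextendible product bases and bound entanglement, Phys. Rev. Lett. 82 (1999) 5385-5388.
\item[{[BG]}] E. Boros, A. Gruber, Hardness results for approximate pure Horn CNF formulae minimization, arXiv:1204.3529.
\item[{[CCMW]}] J. Chalopin, V. Chepoi, S. Moran, M.K. Warmuth, Unlabeled sample compression schemes and corner peelings for ample and maximum classes, J. Comput. System Sci. 127 (2022) 1-28.
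\item[{[DGKM]}] A.M. Duval, B. Goeckner, C.J. Klivans, J.L. Martin, A non-partitionable Cohen-Macaulay simplicial complex, Adv. Math. 299 (2016) 381-395.
\item[{[EH]}] A. Ehrenfeucht, D. Haussler, Learning decision trees from random examples, Inform. and Comput. 82 (1989) 231-246.
\item[{[H]}] K.D. Heidtmann, Smaller sums of disjoint products by subproduct inversion, IEEE Trans. Reliability 38 (1989) 305-311.
\item[{[HLW]}] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. 43 (2006) 439-561.
\item[{[W1]}] M. Wild, Compactly generating all satisfying truth assignments of a Horn formula, arXiv:1012.1769.
\item[{[W2]}] M. Wild, ALLSAT compressed with wildcards: From CNF's to orthogonal DNF's by imposing the clauses one by one, arXiv:1608.08472.
\item[{[Wo]}] R. Woodroofe, Partitionability is NP-complete, arXiv:2610.27083.
\end{enumerate}
\end{document}
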